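# Arrogance and Welfare in Differentiable Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Opponent shaping lets learners settle away from a Nash equilibrium. This can help every player, but it can also harm every player, a failure known as arrogance. We ask which learning rules can leave Nash without ever being arrogant.

Take a smooth game with a strict Nash equilibrium and vary its externalities, the linear dependence of each loss on opponent parameters. Consider any continuously differentiable rule with a non-degenerate rest point at the equilibrium when externalities vanish. We prove that either arbitrarily small externalities can make all players strictly worse off than at Nash, or the rule is utilitarian: to first order, every player reacts only to one common weighted sum of the losses.

It follows that if players do not use each other's externalities, at most two can shape at first order without arrogance. This bound is attained. If the game Hessian is invertible and three players each influence an opponent, LOLA of every order is arrogant at all but finitely many learning rates. The main tool is a theorem of the alternative for any number of quadratic forms with a common linear factor. We also give a locally convergent utilitarian rule, and show that differentiability cannot be dropped.

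## Contents

1. Introduction
2. Externalities and Arrogance
3. Theoretical Results
4. Welfare Lookahead
5. Conclusion

A. Linear Algebra

# Chapter 1. Introduction

When several learners minimise different losses, each usually follows the gradient of its own loss in its own parameters. This ignores any term of the loss that depends only on opponents. Such terms do not affect Nash equilibria, but they help to decide whether an equilibrium is good, and generically there is a better outcome for all players [Dub].

Learning with Opponent-Learning Awareness (LOLA) [Foe] does see these terms, because each agent differentiates through the learning step of its opponents. As a result it can come to rest away from Nash. The thesis [Let] gives one game where both players gain from this, and another where both lose. It calls the second behaviour *arrogant*.

Three remedies have been considered.

- Stable Opponent Shaping (SOS) [Let, Let2] turns shaping off near fixed points, which gives up the gains along with the losses.
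- Higher-order and consistent versions of LOLA model the opponent more accurately. However, [Wil] show that consistency does not restore the fixed points of the known arrogant example.
- A variant called soft LOLA² is studied in [Let, §2.4.2] because its first step away from Nash helps both players. Its rest points are left unexamined.

These works examine particular algorithms, and their evidence of arrogance comes from particular two-player games. We ask about all rules at once.

> *Which learning rules can move away from a Nash equilibrium without ever making everyone worse off?*

The requirement looks weak. A rule may harm all players but one, and may choose a different survivor in each game. We show that this freedom is illusory for differentiable rules. Near a strict equilibrium with small externalities, a rule that is never arrogant has fixed weights $w_i\ge 0$ such that it protects $\sum_i w_iL^i$ to second order and reacts to nothing else at first order. Selfish shaping can meet this condition with two shapers, but not with three.

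The conclusion resembles Harsanyi's aggregation theorem [Har], which obtains utilitarian weights from a Pareto condition on affine utilities. Here the changes in loss are quadratic, so a separating hyperplane is not enough. Yuan's lemma [Yua] provides weights for two quadratic forms and is false for three. Extensions such as [Hae, Son] assume that the forms span a space of small dimension, with a further definiteness condition in some cases. Our forms may be arbitrarily many and linearly independent.

Two other lines of work are related. The impossibility theorem of [HMC] also restricts what players know, but concerns convergence to Nash. The results of [So] connect stability with Pareto optimality after removing the pure opponent terms, which are the terms we vary.

Chapter 2 sets up the problem and contrasts two players with three. Chapter 3 proves the main theorem and applies it to private rules, reward sharing and higher-order LOLA. Chapter 4 constructs a rule that leaves Nash without arrogance for any number of players.

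# Chapter 2. Externalities and Arrogance

## 2.1 Differentiable Games

We follow the notation of [Bal, Let]. There are $n\ge2$ players with parameters $\theta=(\theta^1,\dots,\theta^n)\in\mathbb R^d$ and smooth losses $L^i$. The simultaneous gradient is $\xi=(\nabla_1L^1,\dots,\nabla_nL^n)$. The game Hessian is $H=\nabla\xi$, with blocks $H_{ij}$ and off-diagonal part $H_o$.

Write $E_i\subset\mathbb R^d$ for the coordinates of player $i$, $\pi_i$ for the orthogonal projection onto $E_i$, and $P_i=I-\pi_i$.

Fix a local Nash equilibrium and translate it to the origin, so that $\xi(0)=0$ and $H_{ii}(0)\succeq0$. We call it *strict* if $H_{ii}(0)\succ0$ for all $i$. Outside the formulas for update rules, $H$ means $H(0)$.

**Definition 2.1.** An *externality* is an element of
$$\mathcal G=\{g=(g^1,\dots,g^n): g^i\in E_i^\perp\}.$$
The game with externality $g$ has losses
$$L^i_g(\theta)=L^i(\theta)-L^i(0)-\nabla L^i(0)\cdot\theta+g^i\cdot\theta .$$

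Since $\nabla L^i(0)\in E_i^\perp$, the difference $L^i_g-L^i$ does not involve $\theta^i$. All these games therefore share the same $\xi$, $H$ and Nash equilibria. They satisfy $L^i_g(0)=0$ and $\nabla L^i_g(0)=g^i$. Up to constants, the original game is the member with $g^i=\nabla L^i(0)$.

## 2.2 Learning Rules

**Definition 2.2.** A *rule* is a map $F(\theta,g)\in\mathbb R^d$, used in the update $\theta\leftarrow\theta-\alpha F(\theta,g)$. It is *regular* if it is continuously differentiable near $(0,0)$, $F(0,0)=0$, and
$$J=\nabla_\theta F(0,0)$$
is invertible. We write $B=\nabla_gF(0,0)$ for its *response* to externalities.

The condition $F(0,0)=0$ only asks that the players stay put when every loss has zero gradient in every direction. The rule may otherwise use the game in any way, including derivatives of any order.

By the implicit function theorem, a regular rule has a locally unique rest point for small $g$:
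$$\theta(g)=Mg+o(\|g\|),\qquad M=-J^{-1}B .$$
If the eigenvalues of $I-\alpha J$ lie strictly inside the unit circle, then $\theta(g)$ is locally attracting for small $g$, by continuity and Ostrowski's theorem (Theorem A.1).

**Definition 2.3.** A regular rule is *arrogant* if there are arbitrarily small $g$ with $L^i_g(\theta(g))>0$ for every $i$. Otherwise it is *humble*.

Let $Q_i(v)=\frac12v^\intercal\nabla^2L^i(0)v$. Taylor expansion gives
$$L^i_g(\theta(g))=q_i(g)+o(\|g\|^2),\qquad q_i(g)=g^i\cdot Mg+Q_i(Mg). \tag{2.1}$$
If some $g$ has $q_i(g)>0$ for all $i$, its small multiples show that the rule is arrogant.

Rules that keep the equilibrium fixed, such as lookahead and SOS, never do worse than Nash for a trivial reason. LOLA moves it. By [Let, Prop. 2.22], LOLA is given by
$$F=(I-\alpha H_o)\xi-\alpha\chi,\qquad \chi_i=\sum_{j\ne i}H_{ji}^\intercal\nabla_jL^i_g ,$$
so that
$$J=H+O(\alpha),\qquad (Bg)_i=-\alpha\sum_{j\neq i}H_{ji}^\intercal g^i_j . \tag{2.2}$$

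## 2.3 Two Players versus Three

We begin with two players who control one parameter each.

**Proposition 2.4.** Let $H=(h_{ij})$ be $2\times2$ with $h_{11},h_{22}>0$ and $\Delta=\det H>0$. For all sufficiently small $\alpha>0$, LOLA is humble if $h_{12}h_{21}<0$ and arrogant if $h_{12}h_{21}>0$.

*Proof.* Write $g^1=(0,a)$ and $g^2=(b,0)$. By (2.2),
$$Mg=\alpha H^{-1}(h_{21}a,\,h_{12}b)^\intercal+O(\alpha^2\|g\|).$$
Up to errors $O(\alpha\|g\|^2)$, this gives
$$\tfrac{\Delta}{\alpha}\,q_1=h_{11}h_{12}\,ab-h_{21}^2a^2,\qquad \tfrac{\Delta}{\alpha}\,q_2=h_{22}h_{21}\,ab-h_{12}^2b^2 .$$

If $h_{12}h_{21}<0$, the weights $w_1=h_{22}|h_{21}|$ and $w_2=h_{11}|h_{12}|$ cancel the cross terms. Then $w_1q_1+w_2q_2$ is negative definite for small $\alpha$, and LOLA is humble by (2.1).

If $h_{12}h_{21}>0$, take $a=1$ and give $b$ the sign of $h_{12}$. Both expressions are positive when
$$\frac{h_{21}^2}{h_{11}|h_{12}|}<|b|<\frac{h_{22}|h_{21}|}{h_{12}^2},$$
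and this interval is non-empty because $\Delta>0$. □

So two selfish shapers can be humble when their interaction is competitive. One might expect the same of three players who compete in pairs.

**Example 2.5** (Ring game). With indices modulo 3, let
$$L^i=\tfrac12x_i^2+x_i(x_{i+1}-x_{i-1})+x_{i-1}.$$
Here $H=I+A$ with $A$ antisymmetric and $A\mathbf 1=0$. Each pair of players, taken alone, is in the humble case of Proposition 2.4. We have $\chi_i=1-2x_i$, so LOLA is
$$F=\big[(I-\alpha A)(I+A)+2\alpha I\big]x-\alpha\mathbf 1 .$$
The eigenvalues of the bracket have positive real part. The unique rest point is $x_i=\alpha/(1+2\alpha)$, and it attracts all initial parameters for small $\alpha$. There every loss equals $x_i^2/2+x_i>0$, against $0$ at Nash.

The next chapter shows that this failure is due neither to the particular game nor to the form of LOLA.

# Chapter 3. Theoretical Results

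## 3.1 A Theorem of the Alternative

**Theorem 3.1.** Let $M:\mathcal G\to\mathbb R^d$ be linear, and let $Q_1,\dots,Q_n$ be quadratic forms on $\mathbb R^d$ with $Q_i\ge0$ on $E_i$. Put $q_i(g)=g^i\cdot Mg+Q_i(Mg)$. Exactly one of the following holds.

(a) There is $g\in\mathcal G$ with $q_i(g)>0$ for all $i$.

(b) There is a non-zero $w\ge0$ with $\sum_iw_iq_i\le0$ on $\mathcal G$.

**Remark 3.2.** This is false for three general forms. Take $xy$, $x^2-xy$ and $y^2-xy$. The product of the last two is $-xy(x-y)^2$, so they are never all positive. A combination as in (b) must give the last two weight zero, as one sees on the axes, and $xy$ is indefinite.

In the proof, separation provides weights for each fixed displacement $v=Mg$, and the work is to show that they do not depend on $v$. The model is the classical fact that a linear space of rank-one matrices has a common row factor or a common column factor. Our matrices have their diagonal blocks deleted, and positivity of the weights makes up for the missing entries.

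*Proof.* The two statements exclude each other, so assume that (a) fails. Let
$$R=\operatorname{im}M,\qquad T=(\ker M)^\perp\subseteq\mathcal G .$$
These spaces have the same dimension $r$, and we may assume $r\geq1$. A property holds *generically* on a vector space if it holds outside the zeros of some non-zero polynomial. Note that the $g$ for which $Mg$ is generic in $R$ are dense in $\mathcal G$.

Let $\mathcal N=\{i:P_iR\ne0\}$. If $i\notin\mathcal N$ then $R\subseteq E_i$, which can happen for at most one player, and $q_i(g)=Q_i(Mg)\ge0$. If this $Q_i$ vanishes on $R$, then (b) holds with all the weight on $i$. We may therefore assume that $Q_i(v)>0$ for $i\notin\mathcal N$ and generic $v\in R$.

For $w\in\mathbb R^n$ and $v\in R$, define
$$w*v=(w_1P_1v,\dots,w_nP_nv)\in\mathcal G,\qquad \Lambda(v)=\{w\in\mathbb R^{\mathcal N}:w*v\in T\},$$
where $\mathbb R^{\mathcal N}$ denotes the vectors supported on $\mathcal N$. Thus $w\in\Lambda(v)$ says that $\sum_iw_i\,k^i\cdot v=0$ for all $k\in\ker M$.

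*Step 1. For generic $v$, there is a non-zero $w\ge0$ in $\Lambda(v)$ with $\sum_iw_iq_i\le0$ on $M^{-1}(v)$.*

On the affine space $M^{-1}(v)$, the map $(q_i)_{i\in\mathcal N}$ is affine. Its image misses the open positive orthant, since (a) fails. Separating the two convex sets gives a non-zero $w\ge0$ with $\sum_iw_iq_i\le0$ on $M^{-1}(v)$. An affine function that is bounded above is constant, so $w\in\Lambda(v)$.

*Step 2. Reduction to three or more weighted players.*

The space $\Lambda(v)$ is the kernel of a matrix whose entries are linear in $v$. By Proposition A.3, there are polynomial maps $\omega^1,\dots,\omega^m:R\to\mathbb R^{\mathcal N}$ which lie in $\Lambda(v)$ for every $v$ and form a basis of it for generic $v$. Step 1 gives $m\ge1$.

Let $\mathcal I\subseteq\mathcal N$ be the set of coordinates in which some $\omega^a$ is not identically zero. Choose constants $\bar s_a$ such that no coordinate of $\omega=\sum_a\bar s_a\omega^a$ in $\mathcal I$ is identically zero.

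Suppose $|\mathcal I|\le2$. Step 1 gives $\min_{i\in\mathcal I}q_i\le0$ on a dense subset of $\mathcal G$, hence everywhere. Then (b) follows from Yuan's lemma (Theorem A.2), or trivially if $|\mathcal I|=1$.

From now on let $|\mathcal I|\ge3$. At most one pair $\{i,j\}\subset\mathcal I$ satisfies $R\subseteq E_i+E_j$, since two such pairs would force $R=0$ or $R\subseteq E_i$ for some $i\in\mathcal N$. Choose $c\in\mathcal I$ outside any such pair. For each $j\in\mathcal I\setminus\{c\}$ we can then fix a vector
$$y_j\in(E_c+E_j)^\perp\quad\text{which is not orthogonal to }R .$$

*Step 3. The space $\Lambda(v)$ is generically a line, and the elements $w*v$ fill an open subset of $T$.*

Consider the polynomial map
$$\Phi:R\times\mathbb R^m\to T,\qquad\Phi(v,s)=\Big(\sum_as_a\omega^a(v)\Big)*v .$$
Take $v$ generic, so that the $\omega^a(v)$ are independent, $\omega_i(v)\ne0$ for $i\in\mathcal I$, and $y_j\cdot v\ne0$ for all $j$. The differential of $\Phi$ at $(v,\bar s)$ sends $(u,s)$ to
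$$\omega(v)*u+z*v,\qquad\text{where } z=\nabla\omega(v)u+\sum_as_a\omega^a(v)\in\mathbb R^{\mathcal I}.$$

Suppose this vanishes. Then $P_iu=\lambda_iP_iv$ for $i\in\mathcal I$, where $\lambda_i=-z_i/\omega_i(v)$. Taking the inner product with $y_j$ in the equations for $c$ and $j$ gives
$$\lambda_c\,y_j\cdot v=y_j\cdot u=\lambda_j\,y_j\cdot v .$$
So all the $\lambda_i$ equal a single $\lambda$, and $u-\lambda v\in\bigcap_{i\in\mathcal I}E_i=0$. Hence $(u,z)=\lambda(v,-\omega(v))$.

The pair $(u,z)$ determines $s$, so the kernel of the differential has dimension at most one. Its rank is therefore at least $r+m-1$, and at most $\dim T=r$. We conclude that $m=1$ and that the differential is onto. In particular the image of $\Phi$ contains a non-empty open subset of $T$.

By Step 1, the line $\Lambda(v)$ is spanned by a non-negative vector for generic $v$.

*Step 4. The line does not depend on $v$.*

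Fix $j\in\mathcal I\setminus\{c\}$. For $t=(t^1,\dots,t^n)\in T$, define
$$\ell(t)=y_j\cdot t^c,\qquad\ell'(t)=y_j\cdot t^j,\qquad\rho(t)=\ell'(t)\,t^c+\ell(t)\,\pi_ct^j .$$
If $t=w*v$, then
$$\ell(t)=w_c\,(y_j\cdot v),\qquad\ell'(t)=w_j\,(y_j\cdot v),\qquad\rho(t)=w_cw_j\,(y_j\cdot v)\,v. \tag{3.1}$$
So the following hold for $t$ in the image of $\Phi$:

- $\rho(t)\in R$;
- $t^i=0$ for $i\notin\mathcal I$;
- $t^i$ and $P_i\rho(t)$ are linearly dependent for $i\in\mathcal I$.

These are polynomial identities in $t$, so by Step 3 they hold on all of $T$.

Next, $\rho$ sends generic points of $T$ to generic points of $R$. Indeed, suppose a polynomial $f$ on $R$ has $f\circ\rho=0$. Applying (3.1) to the multiples of $\omega(v)*v$ shows that, for generic $v$, $f$ vanishes on a half-line of $\mathbb Rv$. It then vanishes on the whole line, so $f=0$.

Now take generic $t\in T$ and put $v=\rho(t)$. Since $P_iv\ne0$ for $i\in\mathcal I$, the identities above give $t=w*v$ for some $w\in\mathbb R^{\mathcal I}$. This $w$ lies in $\Lambda(v)$, so it is a multiple of a non-negative vector. Therefore
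$$\ell(t)\ell'(t)=w_cw_j(y_j\cdot v)^2\ge0 .$$
By density, $\ell\ell'\ge0$ on $T$. Two independent linear forms take opposite signs somewhere, and $\ell\neq0$ by (3.1). Hence $\ell'=\kappa_j\ell$ for a constant $\kappa_j$.

Evaluating at $\omega(v)*v$ gives $\omega_j(v)=\kappa_j\omega_c(v)$ for generic $v$. This holds for every $j\in\mathcal I\setminus\{c\}$, so $\Lambda(v)$ is the same line for all generic $v$. Let $w\ge0$ span it. By Step 1, $\sum_iw_iq_i\le0$ on a dense subset of $\mathcal G$, and (b) follows. □

The weights also determine what $M$ can depend on.

**Proposition 3.3.** Assume that each $Q_i$ is positive definite on $E_i$, and that $w$ satisfies (b). Then $Mg$ is a linear function of $\sum_iw_ig^i$.

*Proof.* Let $v=Mg$ and $k\in\ker M$. For every real $s$,
$$0\ge\sum_iw_iq_i(g+sk)=\sum_iw_iq_i(g)+s\sum_iw_i\,k^i\cdot v .$$
The last sum must vanish, so $w*v\in T$ for all $v\in R$.

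The map $v\mapsto w*v$ is injective on $R$. To see this, suppose $w*v=0$ with $v=Mg\ne0$. Then $v\in E_i$ whenever $w_i>0$, so there is only one such $i$. This gives $\sum_jw_jq_j(g)=w_iQ_i(v)>0$, contrary to (b).

Since $\dim T=\dim R$, we obtain $T=w*R$. If $\sum_iw_ig^i=0$, then $g$ is orthogonal to $w*R$, and so $Mg=0$. □

## 3.2 Humble Rules are Utilitarian

**Theorem 3.4.** Let $F$ be a regular, humble rule at a Nash equilibrium. There are weights $w_i\ge0$ summing to one such that
$$\sum_iw_iL^i_g(\theta(g))\le o(\|g\|^2). \tag{3.2}$$
If the equilibrium is strict, there is also a matrix $Z$ such that
$$Bg=Z\sum_iw_ig^i\qquad\text{for all }g\in\mathcal G. \tag{3.3}$$
If the losses are quadratic and $F$ is linear in $(\theta,g)$, then a regular rule is humble if and only if there are such weights with $\sum_iw_iL^i_g(\theta(g))\le0$ for all $g$.

*Proof.* At a Nash equilibrium $Q_i\ge0$ on $E_i$. By (2.1), humility rules out case (a) of Theorem 3.1. So (b) holds, which gives (3.2). At a strict equilibrium Proposition 3.3 applies, and $B=-JM$ gives (3.3).

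In the quadratic case, (2.1) has no error term. The weighted inequality then holds exactly, and conversely it prevents all losses from being positive. □

The vector $\sum_iw_ig^i$ is the gradient of the welfare function $\sum_iw_iL^i_g$ at the equilibrium. So all players must react to the same welfare function, although nothing in Definition 2.3 asks them to agree.

One might hope for more than humility, namely that nobody ever loses. This is incompatible with any first-order movement.

**Corollary 3.5.** At a strict equilibrium, a regular rule with $L^i_g(\theta(g))\le0$ for all $i$ and all small $g$ has $B=0$.

*Proof.* Each $q_i\le0$, so (b) holds with all the weight on any one player. By Proposition 3.3, $Mg$ depends only on $g^1$ and also only on $g^2$. Hence $M=0$. □

## 3.3 Who Can Shape

Player $k$ *responds* to player $i$ if $\pi_kBg\ne0$ for some $g$ whose only non-zero component is $g^i$. Player $i$ is *active* if someone responds to $i$.

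A rule is *private* if $\pi_kF$ depends on $g$ only through $g^k$, for each $k$. This is much weaker than being uncoupled in the sense of [HMC]. A private player may know its own loss, the whole field $\xi$ and all derivatives of both. LOLA is private. In a private rule, the active players are those who shape at first order.

**Corollary 3.6.** Let $F$ be regular and humble at a strict equilibrium. Each player responds either to nobody, or to all active players with at most one exception. In particular, if $F$ is private then at most two players are active.

*Proof.* By (3.3), active players have $w_i>0$. Suppose that $k$ responds to neither of two active players $i\neq j$. Then $\pi_kZ$ vanishes on $E_i^\perp+E_j^\perp=\mathbb R^d$, so $k$ responds to nobody.

In a private rule, an active player responds to itself and to no one else. There can therefore be at most one other active player. □

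The bound is sharp, since both players are active in the humble case of Proposition 2.4. Caring about a few others does not avoid the obstruction either.

**Example 3.7** (Reward sharing). Prosocial learners [Pey] add part of the other losses to their own:
$$F_k=\nabla_k\Big(L^k_g+\sum_{i\ne k}\Gamma_{ki}L^i_g\Big).$$
Suppose this rule is regular and humble at a strict equilibrium. Fix a unit vector $y\in E_k$, and apply (3.3) with $g^i=y$ and all other components zero. This gives
$$\Gamma_{ki}=c_kw_i\quad\text{for all }i\ne k,\qquad\text{where }c_k=y\cdot Zy .$$
Players may differ in how generous they are, but not in how they weigh others.

For instance, two teams $\{1,2\}$ and $\{3,4\}$ who share only internally are arrogant at every strict equilibrium where their rule is regular. Indeed $\Gamma_{12},\Gamma_{34}\ne0$ would force $\Gamma_{14}\ne0$.

## 3.4 Higher-Order LOLA

Following [Let, §2.4.2], let $F^{(0)}=\xi$ and define LOLA$^k$ by
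$$F^{(k)}_i=\nabla_i\Big[L^i_g-\alpha\sum_{j\ne i}\nabla_jL^i_g\cdot F^{(k-1)}_j\Big].$$
For $k\ge2$ these rules need not be private, because an agent who models an opponent's shaping uses that opponent's externality.

Call player $i$ *influential* if $H_{ji}\ne0$ for some $j\ne i$.

**Theorem 3.8.** Consider a strict equilibrium with $H$ invertible and at least three influential players. For every $k\ge1$, LOLA$^k$ is regular and arrogant for all but finitely many $\alpha>0$. For $k=1$, it is arrogant at every $\alpha>0$ for which it is regular.

*Proof.* For $k=1$, the rule is private and every influential player is active by (2.2). The last claim follows from Corollary 3.6.

For general $k$, expand the recursion:
$$F_i^{(k)}=\xi_i-\alpha\big(H_oF^{(k-1)}\big)_i-\alpha\sum_{j\ne i}\big(\nabla_iF_j^{(k-1)}\big)^\intercal\nabla_jL^i_g .$$
By induction, $F^{(k)}$ is a polynomial in $\alpha$ with smooth coefficients, vanishes at $(\theta,g)=(0,0)$, and agrees with LOLA up to $O(\alpha^2)$. So $\det J$ is a non-zero polynomial in $\alpha$, and the formula for $B$ in (2.2) holds up to $O(\alpha^2)$.

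Let $K$ be a set of three influential players. For each $i\in K$, choose a player $l(i)\ne i$ and vectors $x_i\in E_i$, $y_i\in E_{l(i)}$ with
$$c_i=x_i\cdot H_{l(i)i}^\intercal\,y_i\ne0 .$$
For $j\ne l(i)$, let $b_{ij}=x_i\cdot Bg$, where $g^j=y_i$ and all other components of $g$ vanish. These are polynomials in $\alpha$, and
$$b_{ii}=-\alpha c_i+O(\alpha^2),\qquad b_{ij}=O(\alpha^2)\quad(j\ne i).$$

Choose $\tau(i)\in K\setminus\{i,l(i)\}$ for each $i\in K$, and let $C$ be a cycle of the map $\tau$. If the rule is regular and humble at $\alpha$, then (3.3) gives $b_{ij}=w_j\,(x_i\cdot Zy_i)$. Since $\tau$ permutes $C$,
$$\prod_{i\in C}b_{i\tau(i)}=\prod_{i\in C}b_{ii}.$$
The left side is $O(\alpha^{2|C|})$, while the right side has a non-zero term of order $\alpha^{|C|}$. This polynomial equation therefore has only finitely many solutions $\alpha$. □

**Remark 3.9.** For small $\alpha$, the same comparison proves arrogance of any family of regular rules whose response agrees with that of LOLA up to $o(\alpha)$. Under the hypotheses of Theorem 3.8, no correction of higher order in $\alpha$ can repair LOLA at small learning rates.

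Soft LOLA² is not such a correction. It drops the shaping term and best-responds to LOLA opponents:
$$F=\xi-\alpha H_oF^{(1)} .$$
Its response begins at order $\alpha^2$, and [Let, Prop. 2.29] observes that its first step away from Nash lowers both losses in two-player games. This does not survive to the rest point.

**Example 3.10.** Let the two players control $x,y\in\mathbb R^2$, with
$$L^1=\tfrac12x^\intercal Dx+x^\intercal Cy+s\cdot y,\qquad L^2=\tfrac12y^\intercal Dy+y^\intercal Cx+s\cdot x,$$
where
$$D=\begin{pmatrix}19&10\\10&16\end{pmatrix},\qquad C=\begin{pmatrix}1&0\\0&4\end{pmatrix},\qquad s=\begin{pmatrix}4\\1\end{pmatrix}.$$
Both $D+C$ and $D-C$ are positive definite, so $H\succ0$. The rule is affine in $\theta$, with $J=H+O(\alpha)$ and value $\alpha^2(C^2s,C^2s)$ at the origin.

The first step from Nash changes each loss by $-32\alpha^3+O(\alpha^6)$. Yet for small $\alpha$ the iteration converges, from any initial parameters, to
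$$x=y=-\alpha^2(D+C)^{-1}C^2s+O(\alpha^3)=\tfrac{\alpha^2}{15}(4,-14)^\intercal+O(\alpha^3).$$
There both losses equal $\frac{2}{15}\alpha^2+O(\alpha^3)>0$. Rescaling $s$ shows that soft LOLA² is arrogant.

## 3.5 Caveat

Our results concern the first-order response of a differentiable rule. Without differentiability, three private players can all shape safely, provided that each abstains unless its externality lies in a narrow cone.

**Example 3.11.** Take three players with one parameter each and $L^i_g=\frac12\|\theta\|^2+g^i\cdot\theta$. With indices modulo 3, put $a_i=g^i_{i+1}$ and $b_i=g^i_{i-1}$. Define a matrix $K$ by $Ke_i=2e_i+3e_{i+1}$, and set
$$F=K^{-1}\theta-m,\qquad m_i=-\tfrac1{100}\operatorname{sign}(a_i)\max\{|a_i|-10|b_i|,\,0\}.$$
This rule is private and Lipschitz. The eigenvalues of $K$ have positive real part, so the iteration converges to $\theta=Km$ for small $\alpha$.

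Suppose $m\ne0$, and let $i$ maximise $\mu=|m_i|$. Then $|b_i|\le|a_i|/10$ and $|a_i|\ge100\mu$, so
$$g^i\cdot\theta=3a_im_i+(2a_i+3b_i)m_{i+1}+2b_im_{i-1}\le-\tfrac12|a_i|\mu\le-50\mu^2 .$$
Since $\|K\|\le5$, we also have $\frac12\|\theta\|^2\le\frac{75}2\mu^2$. Player $i$ therefore strictly gains whenever the rule moves at all.

The same estimate holds if the maximum is replaced by $\phi(a_i^2-100b_i^2)$, where $\phi(t)=e^{-1/t}$ for $t>0$ and $\phi(t)=0$ otherwise. This gives a smooth humble rule with $B=0$ in which all three players still move the rest point. The words "at first order" are thus needed. We do not know whether such an example can be real analytic.

# Chapter 4. Welfare Lookahead

Theorem 3.4 says what a humble rule must react to. We now show that any choice of weights can be realised by a locally convergent rule.

Fix $w\ge0$ summing to one, and let $W_g=\sum_iw_iL^i_g$. Define *welfare lookahead* by
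$$F(\theta,g)=\big(I-\alpha H(\theta)\big)\,\xi\big(\theta+\beta\nabla W_g(\theta)\big).$$
At $\beta=0$ this is the symmetric lookahead of [Let, §3.4]. The shift by $\beta\nabla W_g$ places the rest point one proximal step from Nash, in the direction that lowers the weighted loss.

**Theorem 4.1.** Assume that $H$ is invertible and positive semi-definite at the equilibrium, and fix a bounded set of externalities. Take $\alpha>0$ sufficiently small, and then $\beta>0$ sufficiently small. Then welfare lookahead is regular and humble. For each $g$ in the set it has a locally attracting rest point $\theta_g$ with
$$W_g(\theta_g)\le-\frac{\|\theta_g\|^2}{2\beta},$$
and $\theta_g=0$ if and only if $\sum_iw_ig^i=0$.

*Proof.* Enlarge the set to a ball about $g=0$. For small $\beta$, the map $\theta\mapsto-\beta\nabla W_g(\theta)$ is a contraction of a fixed ball about $\theta=0$, uniformly in $g$. Its fixed point $\theta_g=O(\beta)$ is continuous in $g$ and satisfies
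$$\theta_g+\beta\nabla W_g(\theta_g)=0 .$$
Hence $F(\theta_g,g)=0$, and $\theta_g=0$ exactly when $\nabla W_g(0)=\sum_iw_ig^i$ vanishes.

Taylor expansion about $\theta_g$ gives, for a constant $C$ independent of $g$ and $\beta$,
$$0=W_g(0)\ge W_g(\theta_g)+(1/\beta-C)\|\theta_g\|^2 .$$
This proves the inequality for $\beta\le1/(2C)$.

As $\beta\to0$, the Jacobian of the iteration at $\theta_g$ tends uniformly to $I-\alpha H+\alpha^2H^2$. The eigenvalues of this matrix are $1-\alpha\lambda+\alpha^2\lambda^2$, where $\lambda\ne0$ is an eigenvalue of $H$ and $\operatorname{Re}\lambda\ge0$. There are two cases.

(i) If $\operatorname{Re}\lambda>0$, the squared modulus is $1-2\alpha\operatorname{Re}\lambda+O(\alpha^2)$.

(ii) If $\lambda$ is imaginary, the squared modulus is $1-\alpha^2|\lambda|^2+\alpha^4|\lambda|^4$.

Both are below one for small $\alpha$. For small $\beta$, the Jacobian of $F$ at $\theta_g$ is therefore invertible, and $\theta_g$ is attracting by Theorem A.1. In particular the rule is regular, with $\theta(g)=\theta_g$ for small $g$. It is humble because $W_g(\theta_g)\le0$. □

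The response of this rule is $Bg=\beta(I-\alpha H)H\sum_iw_ig^i$, as (3.3) predicts. With positive weights all $n$ players are active. The price is that they must share the gradient of $W_g$, and by Corollary 3.6 the rule cannot be made private at a strict equilibrium when $n\ge3$.

# Chapter 5. Conclusion

Arrogance has been attributed to inaccurate models of the opponent. Our results point to a more basic cause. At a strict equilibrium, a regular rule avoids it only if its first-order response is governed by a single weighted sum of losses. Two selfish shapers can satisfy this condition by accident, while three cannot. Deeper recursion does not help LOLA, and sharing rewards within separate teams fails for the same reason.

For three or more private players with a regular rule, all but two must therefore give up first-order shaping at a strict equilibrium. SOS gives it up for everyone, and our theorem shows that little of this caution is wasted. The alternative is to share information and adopt common weights, as in welfare lookahead.

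Two cases remain open. The first is analytic rules whose response begins at higher order. The second is games in which externalities are confined to a network, since our proof uses all of $\mathcal G$.

# Appendix A. Linear Algebra

**Theorem A.1** (Ostrowski; [Ort, 10.1.3]). Let $\bar x$ be a fixed point of a continuously differentiable map. If all eigenvalues of its Jacobian at $\bar x$ have modulus less than one, then the iterates converge to $\bar x$ from every point of some neighbourhood.

**Theorem A.2** (Yuan; [Yua, Lemma 2.3]). Let $q_1,q_2$ be quadratic forms on a finite-dimensional real vector space, with $\min\{q_1,q_2\}\le0$ everywhere. Then $tq_1+(1-t)q_2\le0$ everywhere for some $t\in[0,1]$.

**Proposition A.3.** Let $A(v)$ be a matrix with entries polynomial in $v$. There are polynomial vectors $\omega^1,\dots,\omega^m$ which lie in $\ker A(v)$ for every $v$, and form a basis of it for generic $v$.

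*Proof.* Take a basis of the kernel over the field of rational functions and clear denominators. The identities $A(v)\omega^a(v)=0$ then hold for all $v$. Both $A$ and the matrix $(\omega^1,\dots,\omega^m)$ keep their ranks when evaluated at $v$, outside the zeros of one non-zero minor of each. □
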